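# Exact Asymptotic Loss in Privacy for Large Groups of Dependent Gaussian Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connected devices report streams of personal data, and pseudonyms do not stop an adversary who knows the statistics of those streams. Takbiri et al. showed that, among $n$ users with Gaussian traces, a member of a group of $s$ mutually correlated users can be identified from $n^{4/(s(s+1))+\alpha}$ samples, for fixed $s$ and $\alpha>0$. We determine the exact threshold when the group size grows, at any rate up to $s=n$, and the correlation matrices have a nearly uniform prior. It is
$$m^*=\max\Big\{e^{-3/2}\,s\,\big(n^{\frac{4}{s(s+1)}}-1\big),\ 2\log n\Big\}.$$
With $(1+\varepsilon)m^*$ samples, a user is identified with probability tending to one. With $(1-\varepsilon)m^*$ samples, the success probability of every attack tends to zero.

## I. Introduction

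Services built on the Internet of Things, from fitness tracking to smart metering, run on time series that describe how people behave. A common safeguard is anonymization: each trace is published under a pseudonym, and the pseudonyms are redrawn after every $m$ samples. A large $m$ makes the data more useful, but it also helps an adversary match traces to names. A designer therefore needs to know how large $m$ can be.

For $n$ independent users with Gaussian traces, privacy is lost once $m$ is well above $n^2$ [2]. Dependency between users lowers this figure [3], [4]. The closest work to ours is that of Takbiri, Soltani, Goeckel, Houmansadr and Pishro-Nik [1]. Their adversary knows all means and correlations, and identifies a member of a group of size $s$ from $n^{4/(s(s+1))+\alpha}$ samples. Their theorem is a sufficient condition, treats $s$ as a constant, and loses a factor $n^\alpha$.

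Han, Rigollet and Stepaniants [5] found minimax rates, up to constants, for aligning Gaussian variables through their covariance. Sharp constants are known for aligning Gaussian databases [6] and Gaussian weighted graphs [7], and for databases with several views or unknown rotations [8], [9]. Those models do not ask the adversary to find hidden groups in a single pool of traces. All-or-nothing transitions are known for planted subgraphs [10], [11], where the edge observations are conditionally independent.

This paper finds the threshold for every growing group size, with its constant and a strong converse. The attack of [1] starts by detecting correlated pairs. In a large group, pairwise correlations are far smaller than the sampling noise, so we test whole tuples of traces instead.

Three ideas are borrowed. Counting false tuples by the partition they induce follows Wang and Hu [8], whose criterion is the multivariate mutual information of Chan et al. [12]. Combining a net of matrices with a cycle decomposition follows Wang, Wu, Xu and Yolou [13]. Deriving a strong converse from a tight achievability estimate is familiar from work on all-or-nothing transitions, such as [11].

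Section II sets up the model. Section III analyzes the attack, proves the converse, and ends with the theorems. Section IV compares them with earlier results, and Section V concludes.

## II. Framework

User $u\in[n]=\{1,\dots,n\}$ produces the trace $\mathbf X_u=(X_u(1),\dots,X_u(m))$. The anonymizer draws an independent uniform permutation $\Pi$ and reports $\mathbf Y_{\Pi(u)}=\mathbf X_u$. Logarithms are natural, limits are taken as $n\to\infty$, and "whp" means with probability tending to one.

### A. Models and Metrics

*Association Graph:* There are $N=n/s$ groups of size $s=s(n)$, and group 1 is $[s]$. Each group is a complete graph. This is the case to which the exponent in [1] applies, since its Lemma 2 gives every pair in a group a continuously distributed correlation. Put
$$d=\frac{s(s+1)}2,\qquad d'=\frac{s(s-1)}2 .$$

*Data Points Model:* The common variance is normalized to one. Each group has a parameter consisting of a mean vector and a correlation matrix. These parameters are i.i.d. across groups, and that of group 1 is $\theta=(\mu,R)$. Given the parameters, samples are independent across groups and times, and those of group 1 have law $\mathcal N(\mu,R)$.

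Correlations cannot be chosen freely, since $R$ must be positive definite. Independent uniform correlations conditioned on positive definiteness give the uniform law $\mathcal U_s$ on correlation matrices. We assume that the law of $\theta$ is invariant under relabeling the group's members and, with $D$ denoting relative entropy, that

* **(A1)** $D\big(P_\theta\,\|\,\mathcal N(0,I_s)\otimes\mathcal U_s\big)=O(s)$;
* **(A2)** if $s\to\infty$, then $D(P_R\,\|\,\mathcal U_s)=o(s)$.

For fixed $s$, this allows any bounded density with $\mathbb E|\mu|^2<\infty$. In particular it allows the priors of [1], conditioned on positive definiteness, when the means have finite variance.

*Adversary Model:* The adversary knows the parameters of all groups and sees $\mathbf Y_1,\dots,\mathbf Y_n$, but not $\Pi$.

**Definition 1.** Let $P_e$ be the least probability, over all estimators, that the adversary's estimate of $X_1(k)$ differs from $X_1(k)$. As in [1], user 1 has *no privacy* if $P_e\to0$. We say that user 1 *stays anonymous* if $P_e\to1$.

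The values reported at time $k$ are almost surely distinct, so $P_e$ is also the least error probability in guessing $\Pi(1)$. It is nonincreasing in $m$ and, by symmetry, the same for every user.

### B. Properties of the Prior

The law $\mathcal U_s$ is that of a standard Wishart matrix with $s+1$ degrees of freedom, rescaled to have unit diagonal [14, Ch. 7]. We use two known facts.

First, the volume $V_s$ of the set of correlation matrices, in the $d'$ off-diagonal coordinates, satisfies [15]
$$\log V_s=\frac{s^2}{4}\log\frac{2\pi\sqrt e}{s}+O(s\log 2s).\tag{1}$$

Second, let $P_1,\dots,P_t$ partition $[s]$, let $a_i=|P_1|+\dots+|P_{i-1}|$, and let $R_B$ denote a principal submatrix. Under $\mathcal U_s$, Wilks' statistic is a product of independent beta variables [14, Sec. 9.3]:
$$\Lambda:=\frac{\det R}{\prod_i\det R_{P_i}}\ \sim\ \prod_{i=2}^t\ \prod_{b=0}^{|P_i|-1}\mathrm{Beta}\Big(\frac{s+1-a_i-b}2,\frac{a_i}2\Big).\tag{2}$$

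To pass from a reference law $P_0$ to a law $P$ with $D=D(P\|P_0)$, we use the standard inequalities
$$\mathbb E_PZ\le D+\log\mathbb E_{P_0}e^Z,\qquad P(E)\le\frac{D+\log2}{\log(1/P_0(E))},\qquad \mathbb E_P\Big(\log\frac{dP}{dP_0}\Big)^+\le D+1.\tag{3}$$

Fix $z>-1$. For $a\ge1$ we have $\log\Gamma(a+z)-\log\Gamma(a)=z\log a+O(1/a)$. Hence (2), with singleton parts, gives
$$\log \mathbb E_{\mathcal U_s}(\det R)^z=z\log\frac{s!}{(s+1)^{s-1}}+O(\log 2s)=-zs+O(\log 2s).\tag{4}$$
Apply the first inequality of (3) to $|\log\det R+s|/2$ and to $|\mu|^2/4$. Under our prior, this yields
$$\mathbb E|\log\det R+s|=\begin{cases}o(s),&s\to\infty,\\ O(1),&s\text{ bounded},\end{cases}\qquad\quad \mathbb E|\mu|^2=O(s).\tag{5}$$

By (4), a density $w\propto(\det R)^a$ with fixed $a\ge0$ has relative entropy at most $\log\mathbb E_{\mathcal U_s}w^2=O(\log 2s)$. So these standard priors [16] satisfy (A1) and (A2), when combined with independent i.i.d. means of bounded density and finite variance.

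## III. Impact of Group Size on Privacy Using Anonymization

A fixed orthogonal change of time coordinates splits each trace into its sample mean and $\ell=m-1$ centered samples. Given $\theta$, group 1 then yields $\bar x\sim\mathcal N(\mu,R/m)$ and an independent $s\times\ell$ matrix $x$ with i.i.d. $\mathcal N(0,R)$ columns.

A *candidate* is an ordered list of $s$ distinct reported traces, proposed as those of users $1,\dots,s$. Its sample means and centered samples are denoted by $\bar y$ and $y$. The adversary tests candidates using only $(\bar y,y)$ and the parameters.

In the analysis, a candidate is an injection $\tau:[s]\to[n]$, where $\tau(u)$ is the true owner of the trace proposed for $u$. The true candidate is the identity. Let

* $f(\tau)$ be the number of fixed points of $\tau$;
* $c(\tau)$ be its number of cycles, including fixed points;
* $t(\tau)$ be the number of groups that its image meets.

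Then
$$f(\tau)\le c(\tau)\le\frac{s+f(\tau)}2,\qquad t(\tau)\le s-f(\tau)+1,\qquad \#\{\tau:c(\tau)=c\}\le2^sn^{s-c}.\tag{6}$$
For the last bound, mark one element in each cycle. The marked set and the values of $\tau$ elsewhere determine $\tau$.

Throughout, $\eta\in(0,1/10)$ is fixed. We use the bound $\mathbb P(|\chi^2_k-k|>\eta k)\le2e^{-\eta^2k/8}$. We also use that all singular values of an $a\times b$ standard Gaussian matrix are $(1+o(1))\sqrt a$ whp when $b=o(a)$.

We begin with candidates that mix several groups.

**Lemma 1.** *Let $s\to\infty$ and $\log s=o(m)$. There is a test, Test 1, which the true candidate passes whp. For every $t\ge2$, the expected number of passing candidates with $t(\tau)=t$ is at most*
$$s^{2s}\big(ne^{-(1-4\eta)\ell/2}\big)^t.$$

*Proof.* For each partition of $[s]$ into $t\ge2$ parts, fix an order with a largest part $P_1$ first, and put $r=s-|P_1|$. Then $t\le r+1$, and at most $s^{2r}$ partitions have a given value of $r$.

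*Step 1: whp, every such partition satisfies*
$$-\log\Lambda\ge(1-\eta)(r+1).\tag{7}$$
Choose $\gamma\in(0,1/14]$ so small that $\int_0^1\log\frac{1+2\gamma}{1+2\gamma-z}\,dz>1-\eta/4$. Let
$$k=\lceil\gamma s\rceil,\qquad \psi(z)=-\log\Big(1-\frac z{s+1+2k}\Big),\qquad\Psi=\int_0^s\psi .$$
Since $\mathbb E\,\mathrm{Beta}(\alpha,\beta)^k\le\big(\frac{\alpha+k}{\alpha+\beta+k}\big)^k$, (2) gives $\mathbb E_{\mathcal U_s}\Lambda^k\le e^{-kJ}$, where
$$J=\sum_{i\ge2}\sum_{b<|P_i|}\big[\psi(a_i+b)-\psi(b)\big]=\sum_{j<s}\psi(j)-\sum_{i\ge1}\sum_{b<|P_i|}\psi(b).$$

The function $\psi$ is increasing and convex, with $\psi(0)=0$. Hence
$$\sum_{j<s}\psi(j)\ge\Psi-\psi(s),\qquad\sum_{b<|P_i|}\psi(b)\le\int_0^{|P_i|}\psi\le\frac{|P_i|^2}{s^2}\Psi .$$
As $\sum_i|P_i|^2\le s(s-r)$, we obtain $J\ge r\Psi/s-\psi(s)$.

For large $s$ we have $\Psi/s>1-\eta/4$, and $\psi(s)\to\log(1+\frac1{2\gamma})>2$. So $J\ge(1-\eta/2)(r+1)$ whenever $r$ is at least a constant $r_0$. If $r<r_0$, each of the $r$ terms in the first expression for $J$ is at least $\psi(s-r_0)-\psi(r_0)>2$ for large $s$. The same bound therefore holds for every $r\ge1$.

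By Markov's inequality, (7) fails for some partition with $\mathcal U_s$-probability at most $\sum_{r\ge1}s^{2r}e^{-k\eta r/2}=e^{-\Omega(s)}$. Now apply (3) and (A2).

*Step 2: the test.* Condition on all parameters. For $B\subseteq[s]$, let $p_B$ be the density of the rows $x_B$. Let $q_j$ be the joint density of the centered samples of $j$ users, averaged over all ordered $j$-tuples of distinct users from a common group. There are at most $Ns^j$ such tuples. Test 1 requires that every partition with $t\ge2$ parts satisfy
$$\frac{p_{[s]}(y)}{p_{P_1}(y_{P_1})}\ \ge\ e^{(1-4\eta)\ell t/2}\prod_{i\ge2}q_{|P_i|}(y_{P_i}).\tag{8}$$

Let $Q_B=\operatorname{tr}(x_B^TR_B^{-1}x_B)$. Both $Q_B$ and $Q_{[s]}-Q_{[s]\setminus B}$ have law $\chi^2_{\ell|B|}$. Since $\log s=o(\ell)$, a union bound shows that whp both lie within $\eta\ell|B|$ of $\ell|B|$ for all nonempty $B$. Together with (7), this gives
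$$2\log\frac{p_{[s]}(x)}{\prod_ip_{P_i}(x_{P_i})}=-\ell\log\Lambda+\sum_{i\ge2}Q_{P_i}-(Q_{[s]}-Q_{P_1})\ge(1-3\eta)\ell(r+1).$$
By Markov's inequality, $q_{|B|}(x_B)\le s^{2|B|}p_B(x_B)$ for all nonempty $B$, except with probability at most $\sum_{j\ge1}s^{-j}$. Since $2r\log s=o(\ell r)$, the true candidate satisfies (8) whp.

*Step 3: false candidates.* A candidate partitions $[s]$ according to the group of $\tau(u)$, and the rows of $y$ in different parts are independent. Summed over all candidates with a given partition, the densities of $y$ total at most $N^ts^s\prod_{i\ge1}q_{|P_i|}(y_{P_i})$. The integral of this function over the set where (8) holds is at most
$$N^ts^se^{-(1-4\eta)\ell t/2}\int q_{|P_1|}(y_{P_1})\frac{p_{[s]}(y)}{p_{P_1}(y_{P_1})}\,dy=N^ts^se^{-(1-4\eta)\ell t/2}.$$
There are at most $s^s$ partitions. ∎

Test 1 does not order the traces within a group, and its factor $s^{2s}$ is too costly for large groups. The next test handles both problems. A false candidate may reuse traces of group 1, which depend on $R$. We control this dependence through the volume of the set of correlation matrices that dominate a given matrix.

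**Lemma 2.** *Let $h\le\ell$, $h\to\infty$ and $h\log h=o(s)$. There is a test, Test 2, and an event $\mathcal E$ of probability tending to one on which the true candidate passes. For all large $n$ and all $\tau$,*
$$\mathbb P(\tau\text{ passes},\ \mathcal E)\le\exp\Big(-\frac h2\big(s-c(\tau)\big)+5\eta hs\Big).$$

*Proof.* Keep only the first $h$ columns of $x$ and $y$, and view their rows $x_u,y_u$ as vectors in $\mathbb R^h$. Test 2 requires
$$y^TR^{-1}y\preceq(1+\eta)sI_h,\qquad\sum_u\big||y_u|^2-h\big|\le\eta hs.\tag{9}$$
Let $\mathcal E$ be the event that $x$ satisfies (9) and
$$\operatorname{tr}(x^TR^{-1}x)\ge(1-\eta)hs,\qquad\det R\ge e^{-(1+\eta)s},\qquad\frac{dP_R}{d\mathcal U_s}(R)\le e^s.$$
The matrix $R^{-1/2}x$ is standard Gaussian, and $\mathbb E\big||x_u|^2-h\big|\le\sqrt{2h}$. With (3), (5) and (A2), this shows that $\mathbb P(\mathcal E)\to1$.

*Change of measure.* Condition on the traces of the other groups, which are independent of $(R,x)$. Let $\mathbb P_0$ be the law under which $R\sim\mathcal U_s$ and $x$ is an independent standard Gaussian matrix. On $\mathcal E$, the density of $(R,x)$ with respect to $\mathbb P_0$ is at most
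$$e^s(\det R)^{-h/2}\exp\Big(\tfrac12\|x\|_F^2-\tfrac12\operatorname{tr}(x^TR^{-1}x)\Big)\le\exp\Big(s+\frac{hs}2+\frac32\eta hs\Big).\tag{10}$$
It remains to bound the $\mathbb P_0$-probability that both $x$ and $y$ satisfy (9).

*A net.* Suppose that they do, and let $w=[x\ \ y]$, with rows $w_u\in\mathbb R^{2h}$. The positive semidefinite matrix $w^TR^{-1}w$ has diagonal blocks at most $(1+\eta)sI_h$, so its entries are at most $(1+\eta)s$ in absolute value. Round the entries of its off-diagonal block to multiples of $\eta s/h$. The rounding error has operator norm at most $\eta s/2$. Therefore
$$w^TR^{-1}w\prec(1+2\eta)s\,\Gamma,\qquad\Gamma=\begin{pmatrix}I&A\\A^T&I\end{pmatrix}\succ0,$$
for some $\Gamma$ in a deterministic set of at most $(3h/\eta)^{h^2}=e^{o(hs)}$ matrices. By Schur complements,
$$R\succeq M:=\frac{w\Gamma^{-1}w^T}{(1+2\eta)s}.$$

*A volume identity.* Fix $\Gamma$ and $x$. The translation $R\mapsto R-M$ maps the correlation matrices that dominate $M$ onto the positive semidefinite matrices with diagonal $(1-M_{uu})_u$. Rescaling rows and columns gives
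$$\mathcal U_s(R\succeq M)=\prod_u(1-M_{uu})_+^{(s-1)/2}\le\exp\Big(-\frac\lambda2\sum_uw_u^T\Gamma^{-1}w_u\Big),\tag{11}$$
where $\lambda=\frac{s-1}{(1+2\eta)s}\in[1-2\eta,1]$ for large $s$.

*Breaking the cycles.* Let $C$ contain one element of each cycle of $\tau$. For $u\in C$, use $w_u^T\Gamma^{-1}w_u\ge|x_u|^2$. For $u\notin C$, define $Z_u$ by
$$w_u^T\Gamma^{-1}w_u=|y_u|^2+(x_u-Ay_u)^T(I-AA^T)^{-1}(x_u-Ay_u)=|x_u|^2+|y_u|^2+2Z_u .$$
With $y_u$ fixed, averaging $e^{-Z_u}$ over a standard Gaussian $x_u$ gives $\det(I-AA^T)^{1/2}\le1$.

The arrows $u\to\tau(u)$ with $u\in[s]\setminus C$ form disjoint directed paths. If $u$ starts a path, then $x_u$ occurs in no $Z_v$ with $v\ne u$. We can thus integrate along each path in order, which gives $\mathbb E_0\exp(-\sum_{u\notin C}Z_u)\le1$. By Jensen's inequality, $\mathbb E_0\exp(-\lambda\sum_{u\notin C}Z_u)\le1$ too.

The second condition in (9), for $x$ and for $y$, does not involve $R$ and implies
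$$\sum_u|x_u|^2+\sum_{u\notin C}|y_u|^2\ge hs+h(s-c(\tau))-2\eta hs.$$
Integrate (11) over the $x$ for which this holds, and sum over $\Gamma$:
$$\mathbb P_0\big(x\text{ and }y\text{ satisfy (9)}\big)\le\exp\Big(-\frac{hs}2-\frac h2(s-c(\tau))+3\eta hs+o(hs)\Big).$$
Multiplying by (10) proves the lemma. ∎

When groups are small, another whole group may resemble group 1. The third test separates them, and it is the source of the constant $e^{-3/2}$. Define
$$i_0=\frac d2\log\frac{e^{3/2}m}{s}.$$

**Lemma 3.** *Let $s\to\infty$ and $s=o(m)$. There is a test, Test 3, and an event $\mathcal E'$ of probability tending to one on which the true candidate passes. For all large $n$ and all $\tau$ whose image avoids group 1,*
$$\mathbb P(\tau\text{ passes},\ \mathcal E')\le e^{-i_0+\eta s^2}.$$

*Proof.* With $\widehat\Sigma=yy^T/\ell$, Test 3 requires
$$\|\bar y-\mu\|_\infty\le\sqrt{s/m},\qquad\det\widehat\Sigma\le e^{-(1-\eta)s},\qquad\big\|\widehat\Sigma^{-1/2}(R-\widehat\Sigma)\widehat\Sigma^{-1/2}\big\|_F^2\le(1+\eta)\frac{s^2}m .$$

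*The true candidate.* The first condition fails with probability at most $2se^{-s/2}$. Write $\widehat\Sigma=R^{1/2}WR^{1/2}$, where $W=zz^T/\ell$ and $z$ is an $s\times\ell$ standard Gaussian matrix. Since $\|W-I\|_{\rm op}\to0$ in probability, the second condition follows from (5).

The cosines of the angles between rows of $z$ are pairwise independent, with second moment $1/\ell$ and fourth moment at most $3/\ell^2$. Also $\mathbb E\sum_u(W_{uu}-1)^2=2s/\ell$. Chebyshev's and Markov's inequalities give $\|W-I\|_F^2=(1+o(1))s^2/m$ whp. The left side of the third condition equals $\|W^{-1}-I\|_F^2$, so that condition also holds whp.

Let $\mathcal E'$ be the event that the true candidate passes and that the Lebesgue density of the prior at $\theta$ is at most $s^s/V_s$. By (3) and (A1), $\mathbb P(\mathcal E')\to1$.

*Other candidates.* Here $(\bar y,\widehat\Sigma)$ is independent of $\theta$. Fix it, with $\det\widehat\Sigma\le e^{-(1-\eta)s}$. We bound the volume of the set of $\theta$ for which the candidate passes.

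On symmetric matrices with the Frobenius inner product, the operator $H\mapsto\widehat\Sigma^{-1}H\widehat\Sigma^{-1}$ has determinant $(\det\widehat\Sigma)^{-(s+1)}$. Its inverse, compressed to the diagonal matrices, is the entrywise product $\widehat\Sigma\circ\widehat\Sigma$. By Jacobi's identity for complementary minors, its compression to the zero-diagonal matrices has determinant
$$(\det\widehat\Sigma)^{-(s+1)}\det(\widehat\Sigma\circ\widehat\Sigma)\ge(\det\widehat\Sigma)^{-(s-1)}\ge e^{2(1-\eta)d'}.$$
The first inequality is Oppenheim's: $\det(A\circ B)\ge\det A\det B$ for positive definite $A,B$ [17].

Among parallel sections of an ellipsoid, the central one is largest. The unit ball in $\mathbb R^{d'}$ has volume at most $(2\pi e/d')^{d'/2}$, and $\|H\|_F^2=2\sum_{u<v}H_{uv}^2$ when $H$ has zero diagonal. So the volume in question is at most
$$\Big(2\sqrt{\frac sm}\Big)^s\Big(\frac{2\pi e(1+\eta)s}{(s-1)m}\Big)^{d'/2}e^{-(1-\eta)d'}.$$
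Multiply by $s^s/V_s$ and use (1). The logarithm of the product is at most
$$-\frac d2\log m+\frac{s^2}4\Big(\log s-\frac32+3\eta\Big)+O(s\log s)\le-i_0+\eta s^2.\qquad∎$$

We turn to the converse. The next lemma shows that $i_0$ is the right exponent, even for an adversary who is told how the traces are grouped.

**Lemma 4.** *Let $m\ge2s+1$. Then $(\log N-i_0)(1-P_e)\le\Delta$, where $\Delta=O(1)$ if $s$ is bounded, and $\Delta=o(s^2)$ if $s\to\infty$ and $s=o(m)$.*

*Proof.* We may assume $\log N\ge i_0$. Reveal the ordered list of pseudonyms of each group, with the $N$ lists presented in a uniformly random order $\rho$. A correct guess of $\Pi(1)$ gives a correct guess of $\rho(1)$.

Let $T_j$ be the sufficient statistic of group $j$, so that $T_1=(\bar x,S)$ with $S=xx^T$. Let $p_\theta$ be its density given $\theta$, and $q$ its marginal density. Put
$$\iota=\log\frac{p_\theta(T_1)}{q(T_1)},\qquad\xi=\log N-\iota .$$

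*Step 1: an entropy inequality.* Let $H_1$ be the entropy of $\rho(1)$ given everything the adversary sees. Comparison with $q^{\otimes N}$ shows that, given the parameters, the mutual information between $\rho$ and the data is at most $N\,\mathbb E\iota$. By subadditivity and symmetry,
$$H_1\ge\frac{\log N!}N-\mathbb E\iota\ge\mathbb E\xi-1 .$$

Entropy is at most cross entropy with any distribution the adversary can compute. Put mass $1/2$ on the adversary's guess, and spread mass $1/2$ over the lists in proportion to $p_\theta/q$. The variable $Z=N^{-1}\sum_{j\ge2}p_\theta(T_j)/q(T_j)$ has mean at most one, and $1+e^\xi Z\le e^{\xi^+}(1+Z)$. Thus
$$H_1\le\log2+\mathbb E\big[\mathbf 1_{\rm wrong}\log(1+e^\xi Z)\big]\le2\log2+\mathbb E[\mathbf 1_{\rm wrong}\,\xi^+].$$
It follows that $\mathbb E[\mathbf 1_{\rm correct}\,\xi^+]\le\mathbb E\xi^-+3$. Since $\xi\ge\log N-i_0-(\iota-i_0)^+$,
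$$(\log N-i_0)(1-P_e)\le2\,\mathbb E(\iota-i_0)^++3.\tag{12}$$

*Step 2: the information density.* Let $g_k$ be the $\chi^2_k$ density. Define a reference density $q'$ by taking the following objects independent: $\bar x\sim\mathcal N(0,I)$, each $S_{uu}\sim\chi^2_\ell$, and the correlation matrix of $S$, with law $\mathcal U_s$. Under $q'$, the density of $S$ is
$$V_s^{-1}\prod_ug_\ell(S_{uu})\,S_{uu}^{-(s-1)/2}.$$
Let $\iota'=\log(p_\theta/q')(T_1)$. Then $\mathbb E(\iota-\iota')^+\le\mathbb E[(q'/q)(T_1)]\le1$.

Bartlett's decomposition [14, Ch. 7] gives $R^{-1/2}SR^{-1/2}=BB^T$. Here $B$ is lower triangular with independent entries, $B_{uu}^2\sim\chi^2_{\ell-u+1}$, and $B_{uv}\sim\mathcal N(0,1)$ for $u>v$. The Jacobian of the map from $(B_{uu}^2,B_{uv})$ to $S$ is $(\det R)^{(s+1)/2}\prod_uB_{uu}^{s-u}$. Therefore
$$\begin{aligned}\iota'\le{}&\log V_s-\frac{s+2}2\log\det R+\frac s2\log m-\frac{d'}2\log2\pi-\frac12\sum_{u>v}B_{uv}^2\\&-\sum_u\frac{s-u}2\log B_{uu}^2+\frac{s-1}2\sum_u\log S_{uu}+\frac{|\bar x|^2}2+\sum_u\log\frac{g_{\ell-u+1}(B_{uu}^2)}{g_\ell(S_{uu})}.\end{aligned}$$

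Under the true law, each $S_{uu}$ is also $\chi^2_\ell$. We simplify the right side and record each error in $L^1$:

* Replacing $-\log\det R$ by $s$ costs $o(s^2)$, or $O(1)$ for bounded $s$, by (5).
* Replacing $\sum_{u>v}B_{uv}^2$ by $d'$ costs $O(s)$.
* Replacing all $\log B_{uu}^2$ and $\log S_{uu}$ by $\log m$ costs $O\big(s^2(s/m+m^{-1/2})\big)$.
* Dropping $|\bar x|^2/2$ costs $O(s)$, by (5).
* Dropping the last sum costs $O(s)$. Indeed, for $\ell-s<k\le\ell$, we have $\sup g_k=O(m^{-1/2})$, and the entropy of $\chi^2_k$ is at most $\frac12\log(4\pi ek)$. Hence $\mathbb E|\log g_k(\chi_k^2)+\frac12\log m|=O(1)$.

By (1), what remains is
$$\log V_s+\frac{s(s+2)}2-\frac{d'}2\log(2\pi e)+\frac d2\log m=i_0+O(s\log2s).$$
Substituting into (12) proves the lemma. ∎

The last lemma shows that logarithmically many samples are needed, however large the groups are.

**Lemma 5.** *Let $s\to\infty$, $\varepsilon\in(0,1)$ and $m=\lfloor2(1-\varepsilon)\log n\rfloor$. Then $P_e\to1$.*

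*Proof.* Let $H$ be the entropy of $\Pi$ given the reported traces and the parameters. We bound $H$ from both sides.

*Lower bound.* Consider the reference law under which all sample means and centered samples are i.i.d. $\mathcal N(0,1)$. It is invariant under permuting traces. Given $\theta$, the relative entropy of group 1 from this law is at most
$$-\frac m2\log\det R+\frac s2\log m+\frac{|\mu|^2}2 .$$
By (5), this has mean $(1+o(1))ms/2$. Hence
$$H\ge\log n!-(1+o(1))\frac{mn}2=(\varepsilon-o(1))\,n\log n.\tag{13}$$

*Counting candidates.* We claim that there is a test, and an event $\mathcal F$ of probability tending to one, on which the true candidate passes and
$$\#\{\tau\text{ passing}:f(\tau)\ge k\}\le n^{\varepsilon(s-k)+12\eta s}\qquad(0\le k\le s).\tag{14}$$

If $s\le(\log n)^{3/2}$, use Test 1. For large $n$, $ne^{-(1-4\eta)\ell/2}\le n^{\varepsilon+5\eta}$. The candidates in (14) have $t(\tau)\le s-k+1$, and at most $ns^s$ candidates have $t(\tau)=1$. Since $s^{2s}=n^{o(s)}$, the expected count is at most $n^{\varepsilon(s-k)+5\eta s+o(s)}$.

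If $s>(\log n)^{3/2}$, use Test 2 with $h=\ell$. By (6), the expected count on $\mathcal E$ is at most
$$\sum_{c\ge k}2^s(ne^{-\ell/2})^{s-c}e^{5\eta\ell s}\le n^{\varepsilon(s-k)+10\eta s+o(s)}.$$
In both cases, Markov's inequality and a union bound over $k$ prove the claim.

*Upper bound.* Let $\widehat\Pi(u)$ be the optimal guess of $\Pi(u)$, and let $K=\{u\in[s]:\widehat\Pi(u)=\Pi(u)\}$. Then $\mathbb E(s-|K|)=sP_e$.

Revealing $K$ and $\mathbf 1_{\mathcal F}$ costs at most $(s+1)\log2$ in entropy. On $\mathcal F$, the true candidate is one of the passing candidates that agree with $\widehat\Pi$ on $K$. The adversary can compute this set once $K$ is revealed, and (14) bounds its size with $k=|K|$. Off $\mathcal F$, there are at most $n^s$ possibilities. So the conditional entropy of the pseudonyms of group 1 is at most
$$(s+1)\log2+\big(\varepsilon P_e+12\eta+\mathbb P(\mathcal F^c)\big)s\log n .$$
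Summing over the groups gives $H\le(\varepsilon P_e+12\eta+o(1))\,n\log n$. Compare with (13) and let $\eta\to0$. ∎

The five lemmas combine to give the main result. Recall that
$$m^*=\max\big\{e^{-3/2}s(n^{2/d}-1),\ 2\log n\big\}.$$

**Theorem 1.** *In the model of Section II, let $s\to\infty$ at any rate, with $s\le n$, and fix $\varepsilon\in(0,1)$.*

*(a) If $m\ge(1+\varepsilon)m^*$, then user 1 has no privacy.*

*(b) If $m\le(1-\varepsilon)m^*$, then user 1 stays anonymous.*

*Proof.* By passing to subsequences, we may treat each case below separately. Note that if $s^2>\log n$, the first term of $m^*$ is $O(s^{-1}\log n)$, so $m^*=2\log n$ for large $n$.

(a) We may take $m=\lceil(1+\varepsilon)m^*\rceil$. Fix $\delta\in(0,1)$ and $\eta=\varepsilon\delta/100$. Call $\tau$ *bad* if $f(\tau)\le(1-\delta)s$. By (6), a bad candidate has $s-c(\tau)\ge\delta s/2$.

The adversary outputs any candidate that passes the tests specified below. The true candidate passes whp, and we show that whp no bad one does. The average error probability over group 1 is then at most $\delta+o(1)$. All users have the same optimal error and $\delta$ is arbitrary, so $P_e\to0$.

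*Large groups: $s>(\log n)^{3/2}$.* Apply Test 2 with $h=\ell$. Here $2(1+\varepsilon)\log n-1\le\ell\le4\log n$. The expected number of bad candidates that pass on $\mathcal E$ is at most
$$\sum_{c\le s-\delta s/2}2^s(ne^{-\ell/2})^{s-c}e^{5\eta\ell s}\le n^{-\varepsilon\delta s/2+20\eta s+o(s)}\to0 .$$

For $s\le(\log n)^{3/2}$, apply Test 1, and Test 2 with $h=\lfloor\sqrt s\rfloor$. Let
$$t_0=\max\Big\{2,\Big\lceil\frac{8s\log s}{\varepsilon\log n}\Big\rceil\Big\}.$$
For large $n$, we have $ne^{-(1-4\eta)\ell/2}\le n^{-\varepsilon/2}$ and $s^{2s}\le n^{\varepsilon t_0/4}$. By Lemma 1, whp no candidate with $t(\tau)\ge t_0$ passes. By Lemma 2, each bad candidate passes on $\mathcal E$ with probability at most $e^{-\delta hs/5}$. Two cases remain.

*Medium groups: $(\log n)^{3/4}<s\le(\log n)^{3/2}$.* The number of candidates with $t(\tau)<t_0$ is at most
$$N^{t_0}(t_0s)^s=e^{O(\log n+s\log s)}=e^{o(hs)}.$$
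A union bound excludes the bad ones.

*Small groups: $s\le(\log n)^{3/4}$.* Here $t_0=2$ for large $n$, so only orderings of single groups survive Test 1. The bad orderings of group 1 fail Test 2 whp, because $s!=e^{o(hs)}$.

To exclude the other groups, apply Test 3 as well. The quantity $e^{3/2}m^*/s$ tends to infinity and is at least $n^{2/d}-1$. Hence $e^{3/2}m/s\ge(1+\varepsilon/2)n^{2/d}$ for large $n$. The probability that an ordering of another group passes on $\mathcal E'$ is at most
$$ns^se^{-i_0+\eta s^2}\le s^s(1+\varepsilon/2)^{-d/2}e^{\eta s^2}\to0 .$$

(b) We may take $m=\lfloor(1-\varepsilon)m^*\rfloor$. If $m^*=2\log n$, apply Lemma 5. Otherwise $s^2\le\log n$ for large $n$, so $s=o(m)$. Moreover $e^{3/2}m/s\le(1-\varepsilon)n^{2/d}$, which gives
$$\log N-i_0\ge\frac{\varepsilon d}2-\log s=\Omega(s^2).$$
Lemma 4 now yields $1-P_e\to0$. ∎

For completeness, we record the simpler case of bounded groups. Its attack is essentially that of [1], with a narrower acceptance window.

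**Theorem 2.** *Let $s$ be bounded. User 1 has no privacy if $m/m^*\to\infty$, and stays anonymous if $m/m^*\to0$.*

*Proof.* Here $m^*=\Theta(n^{2/d})$. If $m/m^*\to0$, increase $m$ to $2s+1$ if necessary. Then $\log N-i_0\to\infty$, and Lemma 4 applies.

If $m/m^*\to\infty$, let $\omega\to\infty$ so slowly that $n\omega^{d+1}m^{-d/2}\to0$. Accept a candidate if both of the following hold:

* its $d$ sample means and off-diagonal sample covariances are within $\omega/\sqrt m$ of the corresponding entries of $\theta$;
* those sample covariances exceed $m^{-1/4}$ in absolute value.

By (3) and (A1), whp the prior density at $\theta$ is at most $\omega$, and all $u\ne v$ satisfy $|R_{uv}|>2m^{-1/4}$ and $|\mu_u-\mu_v|>2\omega/\sqrt m$. So whp the true candidate is accepted, and its other orderings are not.

Two independent traces have a sample covariance above $m^{-1/4}$ in absolute value with probability $e^{-\Omega(\sqrt m)}$. A union bound over pairs excludes mixed candidates. Finally, on the event that the prior density at $\theta$ is at most $\omega$, each of the $O(n)$ orderings of other groups is accepted with probability at most $\omega(2\omega/\sqrt m)^d=o(1/n)$. ∎

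## IV. Discussion

The table compares the thresholds with the sufficient condition $m=n^{4/(s(s+1))+\alpha}$ of [1]. The two terms of $m^*$ cross at $s=(1+o(1))s_0$, where $s_0=\sqrt{8\log n/\log\log n}$.

| Group size | Threshold for $m$ | Precision |
|---|---|---|
| bounded | $n^{4/(s(s+1))}$ | order of growth |
| $s\to\infty$, $s\le(1-\varepsilon)s_0$ | $e^{-3/2}\,s\,n^{4/(s(s+1))}$ | factor $1+o(1)$ |
| $(1+\varepsilon)s_0\le s\le n$ | $2\log n$ | factor $1+o(1)$ |

The two terms correspond to two tasks. Below $s_0$, the harder task is telling one group from another, which requires $i_0$ to reach $\log N$. Above $s_0$, the harder task is assembling the group's traces. Each user has about $\log n$ nats of uncertainty, and since $-\log\det R\approx s$, each sample supplies half a nat per user.

Extrapolating $n^{4/(s(s+1))}$ to large groups would suggest that a bounded number of samples breaks privacy once $s^2$ is of order $\log n$. Theorem 1 shows that the loss stops at $2\log n$. For $s=n$, it gives a sharp threshold for the covariance alignment problem of [5] when the covariance is a known, uniformly random correlation matrix.

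The results have three limits. The attack searches over all candidates, and we make no claim that it can be made efficient. The constants are proved for complete groups of equal size under (A1) and (A2). Finally, the converse concerns exact recovery of a data point, the metric of [1], and does not bound approximate estimation.

## V. Conclusion

We have determined how often pseudonyms must change when users with Gaussian traces form large dependent groups. For every growing group size, the adversary's chance of identifying a user jumps from zero to one within a factor $1+o(1)$ of an explicit number of samples. Larger groups lower this number only until their size reaches about $\sqrt{8\log n/\log\log n}$. From there up to a single group containing everyone, it stays at $2\log n$.
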